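# Lower Bounds and Output Sets for Natural Structure-Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sadeghi and Soo (2022) call a structure-learning algorithm *natural* if it directs the skeleton of the distribution so that ordered upward- and downward-stability hold. They give assumptions, not requiring faithfulness, under which such algorithms recover the Markov equivalence class of the causal graph, and they propose looking for an optimal one. We determine its cost in the oracle setting.

An algorithm that is natural whenever their assumptions hold needs $\Omega(2^n)$ independence queries on $n$ variables. This is so even on a faithful input whose DAG has in-degree two, where $O(n^4)$ queries find the equivalence class. For DAGs, a greedy algorithm matches the bound up to a factor $O(n^2)$. For directed ancestral graphs, the optimal deterministic running time is $2^{\Theta(n^2)}$ under the Exponential Time Hypothesis. We also show that, under the assumptions for DAGs, the orderings of the possible outputs form an antimatroid, and that every antimatroid occurs once three variables are added. Our distributions are strictly positive, with finite state spaces that grow with $n$.

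## 1. Introduction

Constraint-based structure learning reconstructs a causal graph from conditional independence statements. Its classical guarantees, such as the one for the PC algorithm (Spirtes et al., 2000), assume faithfulness. When this assumption is relaxed, one would like to know both what can still be learned and how much work the learning takes.

Sadeghi and Soo (2022) base a relaxation on *ordered stability*: an independence should survive adding an ancestor to the conditioning set, and deleting a node that is an ancestor of nothing else in the statement. A *natural* algorithm returns a graph with respect to which the distribution has this property. Their Theorem 25 gives assumptions under which every such graph is Markov equivalent to the causal graph. They leave the design of an optimal natural algorithm as future work. Teh et al. (2024) observe that it is unclear whether the standard algorithms remain natural without faithfulness, and give an algorithm for a weaker, localized requirement.

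We prove the following, all under the assumptions of that Theorem 25.

1. Every natural algorithm needs $2^{n-13}/6$ queries in expectation on some faithful input whose directed acyclic graph (DAG) has in-degree two. The bound remains exponential for total degree three. It holds for randomized algorithms that are told the Markov equivalence class (Corollary 15).
2. For DAGs, a greedy natural algorithm uses $\binom n2 2^{n-2}$ queries and time $2^nn^{O(1)}$ (Theorem 7).
3. For directed ancestral graphs, a deterministic natural algorithm needs time $2^{\Omega(n^2)}$ under the Exponential Time Hypothesis (Theorem 18). Trying all orientations is therefore optimal up to the constant in the exponent.
4. For DAGs, the conclusion "Markov equivalent" can be sharpened. The orderings of the possible outputs form an antimatroid, and every antimatroid on $m$ elements occurs with $m+3$ variables (Theorems 7 and 10). In particular, the causal DAG can be the only output among $m!$ equivalent DAGs.

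Earlier query lower bounds concern finding or verifying the equivalence class. They are exponential in the in-degree (Mokhtarian et al., 2020) or in the size of the largest undirected clique of the essential graph (Zhang et al., 2024; Franquesa Monés et al., 2026). Both parameters equal two in Corollary 15. The closest precursor of our constructions is Example 26 of Sadeghi and Soo, an abstract independence model that is upward-stable with respect to only one of two equivalent DAGs. Other related work is discussed in Remarks 8 and 19.

Section 2 collects definitions and known results, and Section 3 fixes the model of computation. Section 4 constructs distributions with prescribed unfaithful independences. Sections 5 and 6 apply the construction to DAGs and to ancestral graphs. Section 7 concludes.

## 2. Preliminaries

### 2.1 Graphs

A *graph* is a directed ancestral graph (Richardson and Spirtes, 2002) on a set $V$ of $n$ nodes. It has arrows $\to$ and arcs $\leftrightarrow$, no directed cycle, and no arc between a node and one of its ancestors. We write $\mathrm{an}(A)$ for the set of nodes outside $A$ with a directed path into $A$, and $\mathrm{sk}(G)$ for the skeleton. A *V-configuration* is a path $\langle x,k,y\rangle$ with $x,y$ non-adjacent. An inner node of a path or walk is a *collider* if both of its edges have an arrowhead at it.

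A path is *connecting* given $C$ if its colliders lie in $C\cup\mathrm{an}(C)$ and its other inner nodes lie outside $C$. We write $A\perp B\mid C$ if no such path joins $A$ to $B$. In a DAG one may equivalently use walks whose collider positions are in $C$ and whose other positions are outside $C$ (Shachter, 1998).

A graph is *maximal* if every non-adjacent pair can be separated. Two graphs are *Markov equivalent* if they have the same separations. For DAGs, this means the same skeleton and the same collider V-configurations (Verma and Pearl, 1990). For maximal graphs, it means the same skeleton and the same minimal collider paths (Zhao et al., 2005).

### 2.2 Independence models

We write $A\perp\!\!\!\perp B\mid C$ for conditional independence under a distribution $P$, and drop braces around single nodes. A statement is *elementary* if $A$ and $B$ are single nodes. For $A=\{a_1,a_2,\dots\}$ and $B=\{b_1,b_2,\dots\}$,

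$$A\perp\!\!\!\perp B\mid C\iff a_s\perp\!\!\!\perp b_t\mid C\cup\{a_1,\dots,a_{s-1},b_1,\dots,b_{t-1}\}\quad\text{for all }s,t.\tag{1}$$

Separation satisfies the graphoid axioms (Sadeghi, 2017), and hence also (1).

The distribution $P$ is *Markovian* to $G$ if every separation is an independence, and *faithful* to $G$ if the converse holds as well. The skeleton $\mathrm{sk}(P)$ joins $x$ and $y$ when no $C$ satisfies $x\perp\!\!\!\perp y\mid C$. We call $P$ *positive* if its state spaces are finite and every joint state has positive probability. One-point state spaces are allowed. Every DAG has a positive faithful distribution (Meek, 1995).

The *product* of several distributions on $V$ is obtained by sampling them independently and giving each node the tuple of its values. Conditional mutual information is additive over the factors, so a statement holds in the product exactly when it holds in every factor.

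Bits are added modulo two. A *noisy copy* of a bit is its sum with an independent Bernoulli$(1/4)$ bit.

### 2.3 Ordered stability and natural algorithms

We say that $P$ is *stable* with respect to (w.r.t.) $G$ if $x\perp\!\!\!\perp y\mid C$ always implies both of the following:

- $x\perp\!\!\!\perp y\mid C\cup k$ for every $k\in\mathrm{an}(\{x,y\})$ (*ordered upward-stability*);
- $x\perp\!\!\!\perp y\mid C\setminus k$ for every $k\in C$ with no descendant in $C\cup\{x,y\}$ (*ordered downward-stability*).

The separations of $G$ have both properties (Sadeghi, 2017). A *natural output* for $P$ is a graph with skeleton $\mathrm{sk}(P)$ w.r.t. which $P$ is stable.

Consider a path $\langle x,x_1,\dots,x_r,k,y\rangle$ in $\mathrm{sk}(P)$, with $r\ge0$, such that $y$ is adjacent to every $x_s$ but not to $x$. The distribution is *path-stable* if no such path and no set $C\supseteq\{x_1,\dots,x_r\}$ with $k\notin C$ satisfy both $x\perp\!\!\!\perp y\mid C$ and $x\perp\!\!\!\perp y\mid C\cup k$. It is *V-stable* if this is required only for $r=0$. It is *converse pairwise Markovian* to $G$ if adjacent nodes $x,y$ are always dependent given $\mathrm{an}(\{x,y\})$.

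Suppose that $P$ is Markovian and converse pairwise Markovian to a maximal graph $G_0$, and stable w.r.t. $G_0$. We call $(P,G_0)$ an *ancestral instance* if $P$ is path-stable. We call it a *DAG instance* if $G_0$ is a DAG and $P$ is V-stable.

**Proposition 1 (Sadeghi and Soo, 2022, Theorems 14 and 25).** *In either kind of instance, $\mathrm{sk}(P)=\mathrm{sk}(G_0)$, so $G_0$ is a natural output. In an ancestral instance, every natural output is Markov equivalent to $G_0$. In a DAG instance, every natural output that is a DAG is Markov equivalent to $G_0$.*

## 3. General setting for the cost of learning

An algorithm has access to $P$ only through *queries*. Each query asks whether a statement $A\perp\!\!\!\perp B\mid C$ holds. Queries may be adaptive, and the three sets may have any size. As a baseline, we first recall why the equivalence class of a sparse DAG is cheap to find.

**Lemma 2.** *Let $P$ be V-stable, let $H$ be a natural output, and let $\langle x,k,y\rangle$ be a V-configuration. If $x\perp\!\!\!\perp y\mid C$, then $k\in C$ if and only if $k$ is a non-collider in $H$.*

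**Proof.** If $k$ is a non-collider, it is a parent of $x$ or $y$. Upward-stability gives $x\perp\!\!\!\perp y\mid C\cup k$, so V-stability forces $k\in C$.

Suppose that $k$ is a collider and $k\in C$. Neither $k$ nor any of its descendants lies in $\{x,y\}\cup\mathrm{an}(\{x,y\})$. By downward-stability, we may delete from $C$ the descendants of $k$, lowest first, and then $k$ itself. The last deletion contradicts V-stability. ∎

**Proposition 3.** *For DAG instances of in-degree at most $d$, the Markov equivalence class of $G_0$ can be found with $O(n^{d+2})$ queries.*

**Proof.** This is the usual argument for the PC algorithm. Query all elementary statements with $|C|\le d$. Adjacent nodes are never independent, and non-adjacent nodes are independent given the parents of one of them. Lemma 2 then classifies the V-configurations. ∎

## 4. Distributions with prescribed independences

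In this section, $G$ is a DAG with two nodes $i,j$ whose only edges are $i\to h\leftarrow j$. Put $U=V\setminus\{i,j,h\}$. Let $\mathcal S$ be the family of subsets of $U$ that contain no descendant of $h$. These are exactly the sets that separate $i$ and $j$.

For $C,D\subseteq U$, write $C\approx D$ if

$$C\,\triangle\,D\ \perp\ \{i,j\}\ \mid\ C\cap D.$$

A family $\mathcal N$ of subsets of $U$ is *admissible* if it contains $\mathcal S$, and if $C\in\mathcal N$ and $C\approx D$ imply $D\in\mathcal N$. We show that admissibility is the only restriction on the subsets of $U$ given which $i$ and $j$ are independent.

**Lemma 4.** *Let $C\not\approx D$. There is a positive distribution, Markovian to $G-\{i,j\}$, in which the value of $h$ includes two bits $s,t$ that are independent given $X_C$ and dependent given $X_D$.*

**Proof.** Take a shortest walk from $\{i,j\}$ to $C\triangle D$ that is connecting given $C\cap D$. Deleting its first node leaves a walk $h=v_0,\dots,v_\ell=w$ with $\ell\ge1$. By minimality, this walk avoids $i$ and $j$, and it meets $C\triangle D$ only at its last position.

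Let $\mu,\nu$ be strictly positive laws on $\mathbb Z_2^2$, to be chosen below. Take independent variables $Y_\ell\sim\mu$ and $N_0,\dots,N_{\ell-1}\sim\nu$, and an independent uniform $Z_p$ for each collider position $p$. Put $Z_p=0$ at the other positions, and define

$$Y_p=Y_{p+1}+N_p+Z_p\qquad(0\le p<\ell).$$

Position $p$ carries $Z_p$ if it is a collider, and $Y_p$ otherwise. The value of a node is the tuple carried by its positions.

We check that these values can be generated along the arrows of the walk. Colliders are never consecutive. At each collider position $p$, change variables from $Z_p$ to $Y_{p-1}$, working from right to left. The new variables are independent, uniform, and independent of $Y_\ell$ and of all the $N_p$. Hence the stretches left after removing the colliders carry independent Markov chains. Each collider carries

$$Z_p=Y_{p-1}+Y_{p+1}+(N_{p-1}+N_p),$$

and the noise in brackets is used nowhere else. Within a stretch the arrows point away from a single position, and a Markov chain can be sampled outwards from any position. So the distribution is positive and Markovian to $G-\{i,j\}$.

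Put $(s,t)=Y_0=Y_\ell+N+\sum_pZ_p$, where $N=\sum_pN_p$. Both $C$ and $D$ observe all the $Z_p$. The set containing $w$ also observes $Y_\ell$, and nothing else is observed. Given that set, $(s,t)$ is distributed as a translate of $N$. Given the other set, it is distributed as a translate of $Y_\ell+N$. Translation does not affect independence of the two coordinates.

Let $\kappa$ be the law of a uniform bit together with a noisy copy of it.

- If $w\in C$, take $\mu=\kappa$, and let $\nu$ be the law of two independent Bernoulli$(1/4)$ bits. The coordinates of $N$ are independent. Those of $Y_\ell+N$ are uniform with a biased sum, so they are dependent.
- If $w\in D$, take $\mu$ uniform and $\nu=\kappa$. The coordinates of $N$ are uniform with a biased sum, so they are dependent. Those of $Y_\ell+N$ are independent. ∎

**Theorem 5.** *If $P$ is Markovian to $G$, then $\{C\subseteq U: i\perp\!\!\!\perp j\mid C\}$ is admissible. Conversely, for every admissible $\mathcal N$ there is a positive distribution $P_{\mathcal N}$, Markovian to $G$, whose elementary independences are exactly the elementary separations of $G$ and the statements $i\perp\!\!\!\perp j\mid C$ with $C\in\mathcal N$.*

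**Proof.** Let $P$ be Markovian to $G$, so that the family contains $\mathcal S$. If $C\approx D$, the conditional law of $(X_i,X_j)$ is the same given $X_C$, given $X_{C\cap D}$, and given $X_D$. This proves the first claim.

For the converse, write $\mathcal N=\{C_1,\dots,C_r\}$ and fix $D\subseteq U$ outside $\mathcal N$. We construct a distribution $P_D$ in which $i$ and $j$ are dependent given $D$ and independent given each $C_q$.

Admissibility gives $C_q\not\approx D$. Apply Lemma 4 independently for $q=1,\dots,r$, obtaining bits $(s_q,t_q)$ at $h$. Let $X_i=t_0$ and $X_j=s_{r+1}$ be further independent uniform bits. For $q=0,\dots,r$, give $h$ a *message*, namely a noisy copy of $t_q+s_{q+1}$. Pass each message to all descendants of $h$ by successive noisy copies along a directed tree in $G$ rooted at $h$. The resulting $P_D$ is positive and Markovian to $G$.

Fix $C\subseteq U$ and a value $x_C$. Define $2\times2$ matrices as follows.

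- $(Q_q)_{st}$ is the probability that $(s_q,t_q)=(s,t)$ and that the $q$th distribution from Lemma 4 agrees with $x_C$.
- $(M_q)_{ts}$ is the probability that the copies of the $q$th message agree with $x_C$, given $(t_q,s_{q+1})=(t,s)$.

Summing over the unobserved bits gives

$$P_D(X_i=\alpha,\,X_j=\beta,\,X_C=x_C)=\tfrac14\,\big(M_0Q_1M_1\cdots Q_rM_r\big)_{\alpha\beta}.$$

Thus $i\perp\!\!\!\perp j\mid C$ holds if and only if this matrix product is singular for every $x_C$.

For $C=C_q$, the factor $Q_q$ is always singular. Now let $C=D$. Each $Q_q$ is non-singular for some value of its coordinates. Each $M_q$ has the form $\left(\begin{smallmatrix}a&b\\ b&a\end{smallmatrix}\right)$ with $a,b\ge0$. Since $D\notin\mathcal S$, it contains a descendant of $h$, whose copy of the message is correlated with $t_q+s_{q+1}$. Hence $a\ne b$ for some value of the copies. Different factors involve different coordinates of $x_D$, so all factors are non-singular at once for some $x_D$. So $P_D$ has the required properties.

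Let $P_{\mathcal N}$ be the product of all the $P_D$ and three more factors. Two are positive distributions faithful to $G-i$ and to $G-j$. In the third, $i$ and $j$ are independent uniform bits and $h$ is a noisy copy of their sum. Unmentioned nodes are constant. The first two factors never make $i$ and $j$ dependent, and the third does so exactly when $h$ is conditioned on. This settles the pair $\{i,j\}$.

A connecting path between any other pair of nodes misses $i$ or $j$, since both are leaves. Neither is a descendant of any node. The path is therefore still connecting in $G-i$ or in $G-j$, and the corresponding factor supplies the dependence. ∎

We say that $\mathcal N$ is *closed under pruning* in a graph if $C\setminus k\in\mathcal N$ whenever $C\in\mathcal N$ and $k\in C$ has no descendant in $C$.

**Corollary 6.** *The distribution $P_{\mathcal N}$ has skeleton $\mathrm{sk}(G)$. It is stable w.r.t. $G$ if and only if $\mathcal N$ is closed under pruning in $G$. In that case $(P_{\mathcal N},G)$ is a DAG instance, and it is also an ancestral instance if $G$ has no triangle.*

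**Proof.** For pairs other than $\{i,j\}$, independence and separation agree. This gives the skeleton and the converse pairwise Markov property, as well as stability and V-stability for these pairs.

The nodes $i,j$ have no ancestors. For them, upward-stability is vacuous and downward-stability is closure under pruning. Their only common neighbour is $h$, and they are dependent given any set containing $h$, so V-stability holds. Finally, in the absence of triangles, only $r=0$ occurs in the definition of path-stability. ∎

## 5. Natural structure learning for DAGs

### 5.1 The set of outputs

An ordering of the nodes turns a skeleton into a DAG by directing each edge from its later to its earlier endpoint. A *rule* is a pair $(x,Y)$ with $x\notin Y$. An ordering *obeys* it if $x$ comes after at least one node of $Y$. We call a non-empty set of orderings an *antimatroid* if it consists of all orderings that obey some list of rules. This is the description of antimatroids by alternative precedences (Korte et al., 1991).

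**Theorem 7.** *In a DAG instance, the orderings that turn $\mathrm{sk}(P)$ into a natural output form an antimatroid. One of them can be found with $\binom n2 2^{n-2}$ queries in time $2^nn^{O(1)}$.*

**Proof.** Query all elementary statements. By Lemma 2, the answers determine the skeleton and the collider V-configurations of $G_0$.

For $k\notin T$, let $\Gamma(k,T)$ be the set of second nodes of those walks from $k$ to $T$ in which any three consecutive nodes form a non-collider V-configuration. It is computable in polynomial time by a search over ordered pairs of adjacent nodes. For every DAG $H$ Markov equivalent to $G_0$,

$$k\in\mathrm{an}_H(T)\iff k\text{ has a child in }\Gamma(k,T).\tag{2}$$

Indeed, if the first edge of such a walk points forward, then so do all the others. Conversely, a shortest directed path from $k$ to $T$ is such a walk.

Form the following rules, where $k\notin C\cup\{x,y\}$.

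1. For a non-collider V-configuration $\langle x,k,y\rangle$, take $(k,\{x,y\})$. For a collider V-configuration, take $(x,\{k\})$ and $(y,\{k\})$.
2. If $x,y$ are independent given $C$ but not given $C\cup k$, take $(w,\{k\})$ for every $w\in\Gamma(k,\{x,y\})$.
3. If $x,y$ are independent given $C\cup k$ but not given $C$, take $(k,\Gamma(k,C\cup\{x,y\}))$.

The first group says that the DAG is Markov equivalent to $G_0$, as it must be by Proposition 1. Given this, (2) shows that the other two groups express upward- and downward-stability. An ordering $\sigma$ that produces $G_0$ obeys all the rules, so they define an antimatroid.

To find a member, build an ordering from the front. Append any unused node $x$ such that, for every rule $(x,Y)$, some node of $Y$ is already placed. The first unused node of $\sigma$ always qualifies, so the procedure never gets stuck. There are $2^nn^{O(1)}$ rules, which gives the time bound. ∎

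**Remark 8 (Background knowledge).** Equivalence (2) is a variant of the critical-set characterization of ancestors due to Fang and He (2020) and Fang et al. (2022, Theorem 3). The rules above correspond to the direct causal clauses of the latter paper, which also decides their consistency in polynomial time. Theorem 7 applies these ideas to stability. Theorem 10 shows that a distribution alone, with no background knowledge, can impose any satisfiable list of rules on a clique.

Let $\mathcal R$ be a list of rules on a set $L$, each with $Y\neq\varnothing$. Define

$$\mathcal N(\mathcal R)=\{S\subseteq L:\ x\in S\text{ whenever }(x,Y)\in\mathcal R\text{ and }Y\subseteq S\}.$$

This family contains $\varnothing$ and $L$.

**Lemma 9.** *Let $H$ be a graph on $L$. Then $\mathcal N(\mathcal R)$ is closed under pruning in $H$ if and only if $x\in\mathrm{an}_H(Y)$ for every $(x,Y)\in\mathcal R$.*

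**Proof.** If $S\in\mathcal N(\mathcal R)$ and $S\setminus x\notin\mathcal N(\mathcal R)$, then some rule $(x,Y)$ has $Y\subseteq S$. When $x\in\mathrm{an}_H(Y)$, the node $x$ has a descendant in $S$ and cannot be pruned. This proves sufficiency.

Conversely, $Y\cup\mathrm{an}_H(Y)$ is obtained from $L$ by pruning the other nodes, lowest first. Closure under pruning puts this set in $\mathcal N(\mathcal R)$, so it contains $x$. ∎

For an ordering $\sigma$ of a non-empty set $L$, let $G_\sigma$ consist of the complete DAG on $L$ given by $\sigma$, the arrows $i\to h\leftarrow j$, and the arrows $h\to x$ for all $x\in L$. These $|L|!$ DAGs form one Markov equivalence class.

**Theorem 10.** *For every antimatroid $\mathcal A$ on $L$, there is a positive distribution $P$ on $L\cup\{i,j,h\}$ whose natural DAG outputs are exactly the $G_\sigma$ with $\sigma\in\mathcal A$. For each such $\sigma$, the pair $(P,G_\sigma)$ is a DAG instance.*

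**Proof.** Let $\mathcal R$ define $\mathcal A$. Since $\mathcal A$ is non-empty, every rule has $Y\ne\varnothing$. In $G_\sigma$ we have $\mathcal S=\{\varnothing\}$, and the paths $x\leftarrow h\leftarrow i$ show that $\approx$ is equality. So $\mathcal N(\mathcal R)$ is admissible. Take $P=P_{\mathcal N(\mathcal R)}$.

All the $G_\sigma$ have the same separations, so Corollary 6 applies to each of them. By Lemma 9, $P$ is stable w.r.t. $G_\sigma$ exactly when $\sigma\in\mathcal A$. Proposition 1 excludes all other DAGs. ∎

**Example 11 (Beyond Markov equivalence).** A single ordering is an antimatroid. The causal DAG can therefore be the only natural DAG output in an equivalence class of size $(n-3)!$.

The output set may also have no short description. Let $m=|L|\ge3$, fix $x\in L$, and impose $(x,Y)$ for all $Y$ in a family $\mathcal F$ of $\lfloor (m-1)/2\rfloor$-subsets of $L\setminus x$. An ordering in which $x$ is followed by exactly such a subset $Y$ is excluded if and only if $Y\in\mathcal F$. This gives $2^{\binom{m-1}{\lfloor (m-1)/2\rfloor}}$ different output sets. There are only $2^{O(n^2)}$ partially directed graphs, so these cannot represent the output sets in general.

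### 5.2 The number of queries

In the setting of Section 4, define the *boundary* $\partial C$ of $C\subseteq U$ as the set of $w\in C$ that are not separated from $\{i,j\}$ given $C\setminus w$.

**Lemma 12.** *If $C\approx D$, then $\partial C=\partial D$.*

**Proof.** Put $I=\{i,j\}$ and $E=C\cap D$. By symmetry, it suffices to show that $\partial C=\partial E$. Decomposition gives $C\setminus E\perp I\mid E$, so weak union gives $\partial C\subseteq E$.

Let $w\in E$. Each of the statements $w\perp I\mid E\setminus w$ and $w\perp I\mid C\setminus w$ implies $(C\setminus E)\cup w\perp I\mid E\setminus w$, the first by contraction and the second by intersection. This last statement implies both of them, so they are equivalent. ∎

Let $K$ be a triangle-free DAG with a unique sink $r$. Call $T\subseteq V(K)$ *exposed* if each $w\in T$ is joined to $r$ by a collider-free path that contains no other node of $T$. Let $\rho(K)$ be the number of exposed sets.

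Add nine nodes to $K$, with the arrows

$$i\to h\leftarrow j,\qquad h\to g\leftarrow r,\qquad g\to f,\qquad f\to c_1\leftarrow u_1,\qquad f\to c_2\leftarrow u_2 .$$

Let $G_1$ also have $u_1\to u_2$, and let $G_2$ have $u_2\to u_1$ instead. These two DAGs are triangle-free and Markov equivalent. For an exposed set $T$, put

$$B_{T,1}=T\cup\{u_1,c_2\},\qquad B_{T,2}=T\cup\{u_2,c_1\},$$

$$\mathcal N_{T,\theta}=\mathcal S\cup\{C\subseteq U:\partial C=B_{T,\theta}\}\qquad(\theta=1,2).$$

The family $\mathcal S$ is admissible, by Theorem 5 applied to a faithful distribution. By Lemma 12, so is $\mathcal N_{T,\theta}$. Let $P_{T,\theta}$ be the distribution that Theorem 5 assigns to it.

**Lemma 13.** *The pair $(P_{T,\theta},G_\theta)$ is both a DAG instance and an ancestral instance. Every natural output for $P_{T,\theta}$, with or without arcs, contains $u_\theta\to u_{3-\theta}$.*

**Proof.** By symmetry, let $\theta=1$ and $B=B_{T,1}$. For the first claim, Corollary 6 requires closure under pruning in $G_1$. Subsets of members of $\mathcal S$ lie in $\mathcal S$, so consider a set $C$ with $\partial C=B$.

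Every path from $c_2$ to $\{i,j\}$ has $f$ and $g$ as non-colliders, so $f,g\notin C$. It follows that $c_1,u_2\notin C$, since either would belong to $\partial C$. Thus $C\subseteq V(K)\cup\{u_1,c_2\}$, and all nodes of $C$ other than $c_2$ are ancestors of $c_2$. Only $c_2$ can be pruned, and this leaves a member of $\mathcal S$.

For the second claim, we first check that $\partial B=B$. The nodes $u_1$ and $c_2$ are connected to $i$ along

$$u_1\to u_2\to c_2\leftarrow f\leftarrow g\leftarrow h\leftarrow i .$$

For $w\in T$, extend its collider-free path by $r\to g\leftarrow h\leftarrow i$. The only collider is $g$, which is an ancestor of $c_2$. Hence $i$ and $j$ are independent given $B$. They are dependent given $B\setminus u_1$, because this set contains $c_2$ and its boundary is not $B$.

By downward-stability, in any natural output $u_1$ has a descendant in $T\cup\{c_2,i,j\}$. Since $f\perp u_1\mid\varnothing$, Lemma 2 makes $c_1$ a collider between its only two neighbours, so $c_1$ has no children. The directed path from $u_1$ must therefore start with $u_1\to u_2$. ∎

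**Theorem 14.** *Suppose that a randomized algorithm returns a natural output with probability at least $2/3$ on every $P_{T,\theta}$. On any distribution $P_0$ faithful to $G_1$, its expected number of queries is at least $\rho(K)/6$. This holds even if it is given the common Markov equivalence class of $G_1$ and $G_2$.*

**Proof.** Let $Q$ be the expected number of queries on $P_0$. Choose $\theta$ so that the output on $P_0$ contains $u_\theta\to u_{3-\theta}$ with probability at most $1/2$.

A statement that holds in $P_0$ holds in every $P_{T,\theta}$, by the Markov property. If a statement fails in $P_0$, then so does one of its elementary statements in (1). That elementary statement holds in $P_{T,\theta}$ only if it is $i\perp\!\!\!\perp j\mid C$ with $\partial C=B_{T,\theta}$. So each query distinguishes $P_0$ from $P_{T,\theta}$ for at most one $T$.

By averaging, there is a $T$ for which the run on $P_0$ makes a distinguishing query with probability at most $Q/\rho(K)$. When it makes none, the run on $P_{T,\theta}$ with the same random bits has the same output. Lemma 13 now gives $2/3\le 1/2+Q/\rho(K)$. ∎

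**Corollary 15.** *Consider algorithms that return a natural output, with probability at least $2/3$, on every positive DAG instance that is also an ancestral instance.*

*(a) For every $n\ge13$, there is a faithful input with in-degree at most two on which they need at least $2^{n-13}/6$ queries in expectation.*

*(b) For $n=2^s+8$ with $s\ge3$, there is a faithful input with total degree at most three on which they need at least $1.5^{\,n-8}/6$ queries in expectation.*

*In each case, it is enough that the algorithm succeeds on the instances with the stated degree bound.*

**Proof.** (a) Put $m=n-13$. Let $K$ consist of a directed path $w_1\to\dots\to w_{m+2}=r$, two further nodes $a_0,a_1$, and the arrows $a_{t\bmod 2}\to w_t$ for all $t$. This DAG is triangle-free and has in-degree at most two. Each $w_t$ with $t\le m$ has one of the paths

$$w_t\leftarrow a_{t\bmod2}\to r,\qquad w_t\leftarrow a_{t\bmod2}\to w_{m+1}\to r .$$

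So every subset of $\{w_1,\dots,w_m\}$ is exposed, and $\rho(K)\ge2^m$.

(b) Let $K$ be the complete binary tree on $2^s-1$ nodes, directed towards its root $r$. Its exposed sets are its antichains. Their number $\rho_s$ satisfies $\rho_1=2$ and $\rho_{s+1}=\rho_s^2+1$. Since $\rho_3=26>1.5^8$, we get $\rho_s\ge1.5^{2^s}$ for $s\ge3$. ∎

**Remark 16 (The PC algorithm).** The instances $P_{T,1}$ and $P_{T,2}$ have the same equivalence class and no natural output in common. An algorithm that chooses its graph from the equivalence class alone is therefore not natural on all instances. This applies to the PC algorithm, and settles the point raised by Teh et al. (2024).

## 6. Natural structure learning for ancestral graphs

With arcs, two adjacent nodes may be incomparable in the ancestral order. This additional freedom allows stability to encode satisfiability.

Let $\mathcal R$ be a list of rules on $L$, each with $Y\ne\varnothing$, and let $\mathcal M$ be a set of pairs of nodes of $L$, called *partners*. A *solution* is a graph $H$ on $L$, with all nodes adjacent, such that partners are joined by arcs and $x\in\mathrm{an}_H(Y)$ for all $(x,Y)\in\mathcal R$.

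For any graph $H$ on $L$ with all nodes adjacent, let $G(H)$ be obtained by adding four nodes and the edges

$$z\to x\leftrightarrow e\quad(x\in L),\qquad e\leftarrow p\leftarrow y .$$

This graph is ancestral. It is maximal, since $p$ separates $e$ from $y$, and every path between any other non-adjacent pair contains a collider. Its minimal collider paths are $\langle z,x,e\rangle$, $\langle x,e,p\rangle$ and $\langle z,x,e,p\rangle$ for $x\in L$. Hence its Markov equivalence class does not depend on $H$.

**Proposition 17.** *There is a positive distribution $P$, whose queries can be answered in time polynomial in the size of $(L,\mathcal R,\mathcal M)$, such that:*

*(a) $(P,G(H))$ is an ancestral instance for every solution $H$;*

*(b) the subgraph induced on $L$ by any natural output is a solution.*

**Proof.** We construct $P$ so that adjacent nodes are always dependent, and non-adjacent nodes behave as follows. Here $x\in L$.

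| Pair | Dependent given $C$ exactly when |
|---|---|
| $z,e$ | $C\cap L\neq\varnothing$ |
| $x,p$ | $e\in C$ |
| $e,y$ | $p\notin C$ |
| $x,y$ | $e\in C$, $p\notin C$, and $C$ contains a partner of $x$ |
| $z,p$ | $e\in C$ and $C\cap L\notin\mathcal N(\mathcal R)$ |
| $z,y$ | never |

Together with (1), the table gives the claim about queries. We take $P$ to be the product of the following factors, in which unmentioned nodes are constant.

*Edges and V-configurations.* For each edge, take a uniform bit and a noisy copy at its endpoints. For each V-configuration $\langle z,x,e\rangle$ or $\langle x,e,p\rangle$, take independent uniform bits at the ends and a noisy copy of their sum in the middle. For $\langle y,p,e\rangle$, take a uniform bit and two successive noisy copies. These factors give the adjacencies and the first three rows.

*Partners.* For $\{x,x'\}\in\mathcal M$, let $X_x,X_{x'},X_y$ be independent uniform bits. Let $X_p$ be a noisy copy of $X_y$, and let $X_e$ be a noisy copy of $X_x+X_{x'}+X_p$. This gives the fourth row. Its other dependences between non-adjacent nodes are covered by the second and third rows.

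*Rules.* Take $(X_i,X_j,X_L)$ from the distribution $P_{\mathcal N(\mathcal R)}$ for any $G_\sigma$. It exists because, as in the proof of Theorem 10, every family of subsets of $L$ containing $\varnothing$ is admissible. Identify the state space of $X_j$ with a cyclic group. Independently, let $X_p$ be uniform on this group, and let $\eta$ be an equal mixture of zero and a uniform element. Put $X_z=X_i$ and $X_e=X_p+X_j+\eta$, and discard $i,j,h$.

In this factor, $X_p$ is independent of $(X_z,X_L)$, and $X_z$ is independent of $(X_e,X_p)$. So nothing is added to the first two rows, and $z,p$ are independent when $e\notin C$. Moreover, $X_e$ is independent of $(X_i,X_j,X_L,\eta)$. For $S\subseteq L$, it follows that

$$z\perp\!\!\!\perp p\mid S\cup e\iff X_i\perp\!\!\!\perp X_j+\eta\mid X_S\iff X_i\perp\!\!\!\perp X_j\mid X_S .$$

The last equivalence holds because adding $\eta$ multiplies each conditional probability table by an invertible matrix, which preserves its rank. This gives the fifth row and completes the construction.

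The first three rows show that $P$ is V-stable. In a path with $r\ge1$ from the definition of path-stability, $x_1$ is a common neighbour of the endpoints and lies in a triangle. So either $x_1\in L$ and the endpoints are $z,e$, or $x_1=e$ and the endpoints are $x,p$. In both cases the endpoints are dependent given every set containing $x_1$. Hence $P$ is path-stable.

(a) Each dependence in the table is witnessed by a connecting subpath of some path $z\to x\leftrightarrow e\leftarrow p\leftarrow y$. For the fifth row, this uses $\varnothing\in\mathcal N(\mathcal R)$. By (1), $P$ is Markovian to $G(H)$. It is converse pairwise Markovian because adjacent nodes are always dependent.

By the table, adding a node to $C$ can destroy an independence only in three ways:

- by adding $e$;
- by adding a node of $L$, for the pair $z,e$ or $z,p$;
- by adding a partner of $x$, for the pair $x,y$.

In none of these cases is the added node an ancestor of the pair, so upward-stability holds.

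Deleting a node can destroy an independence only in two ways. One is to delete $p$ when its child $e$ is in the statement, which downward-stability does not require. The other is to delete a node of $L$ for the pair $z,p$. By Lemma 9, this preserves independence when that node has no descendant in $C$. So downward-stability holds.

(b) Let $F$ be a natural output. Since $z\perp\!\!\!\perp e\mid\varnothing$, Lemma 2 makes every $x\in L$ a collider between $z$ and $e$. Thus all descendants of $x$ in $F$ lie in $L$.

If $x,x'$ are partners, then $x,y$ are independent given $e$ but not given $\{e,x'\}$. By upward-stability, $x'$ is not an ancestor of $x$. The same holds with the roles exchanged, so $x\leftrightarrow x'$. Downward-stability, applied to $z\perp\!\!\!\perp p\mid S\cup e$, shows that $\mathcal N(\mathcal R)$ is closed under pruning in the subgraph induced on $L$. Lemma 9 completes the proof. ∎

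We use the Exponential Time Hypothesis (ETH) through the following standard consequence (Impagliazzo et al., 2001, together with the linear-size reduction of Tovey, 1984). Consider formulas with $N$ clauses, each having at most three literals on distinct variables, in which every variable occurs at most three times. There is a $\delta>0$ such that their satisfiability cannot be decided deterministically in time $O(2^{\delta N})$.

**Theorem 18.** *A natural output for an ancestral instance can be found in time $2^{O(n^2)}$. Under ETH, there is a $c>0$ such that no deterministic algorithm finds one for all positive ancestral instances in time $O(2^{cn^2})$. This holds even if queries take unit time and the Markov equivalence class of $G_0$ is given.*

**Proof.** For the upper bound, query all elementary statements and test each of the at most $3^{\binom n2}$ ways of directing the skeleton.

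For the lower bound, take a formula as above. Each variable shares a clause with at most six others. Colour the variables with seven colours so that those in a common clause differ. Cut the colour classes into $O(\sqrt N)$ groups of size at most $\lceil\sqrt N\rceil$, called *rows*.

Say that two clauses conflict if they contain variables from a common row. A clause conflicts with at most $9\lceil\sqrt N\rceil$ others. Greedy colouring therefore divides the clauses into $O(\sqrt N)$ conflict-free groups, called *columns*. Place each occurrence of a variable in the cell given by the row of the variable and the column of the clause. By construction, no cell receives two occurrences.

Let $L$ have two partners $a,a'$ for each row and one node $b$ for each column. Take the following rules.

- For a clause in column $b$ whose variables lie in rows $a_1,\dots,a_k$, take $(b,\{a_1',\dots,a_k'\})$.
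- For a variable in row $a$ with occurrences of opposite signs in columns $b_1,b_2$, take $(a,\{b_1,b_2\})$.

Suppose that the formula has a satisfying assignment. For each occupied cell $(a,b)$, draw $b\to a'$ if its literal is true and $a\to b$ if it is false. These arrows are acyclic. Take their transitive closure, and join all remaining pairs by arcs. The result is an ancestral graph that satisfies both kinds of rule. A directed path from $a$ to $a'$ would require a cell whose literal is both false and true. So partners are joined by arcs, and we have a solution.

Conversely, given a solution, select the literal in each occupied cell $(a,b)$ for which $b$ is an ancestor of $a'$. By the first kind of rule, every clause has a selected literal. Suppose that two opposite occurrences of a variable in row $a$ were selected, in columns $b_1,b_2$. By the second kind of rule, $a$ would be an ancestor of $b_1$ or $b_2$, and hence of its partner $a'$. This is impossible. So the selected literals are consistent, and they extend to a satisfying assignment.

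Now run the supposed algorithm on the distribution of Proposition 17, which has $n=|L|+4=O(\sqrt N)$ variables. Answer its queries from the table, stop it at its time bound, and accept if its output induces a solution on $L$. If the formula is satisfiable, then the input is an ancestral instance and we accept. Otherwise no solution exists and we reject. For sufficiently small $c$, the total time is $O(2^{\delta N})$, contradicting ETH. ∎

**Remark 19 (Related hardness results).** Chickering et al. (2004) prove NP-hardness, given an independence oracle, of finding a Bayesian network with few parameters. Wang and Zhou (2026) prove NP-hardness of completing a partial ancestral graph with background knowledge. In Theorem 18 there is no score and no background knowledge, and the exponent is quadratic. Packing a sparse instance into few nodes by colouring is a standard device in ETH lower bounds; see, for example, Cygan et al. (2017).

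## 7. Summary and discussion

Under faithfulness, every graph in the correct Markov equivalence class is a natural output. Under the assumptions of Sadeghi and Soo, finding a natural output is a much harder task than finding that class. For DAGs, its worst-case query cost lies between $2^{n-13}/6$ and $\binom n2 2^{n-2}$, already at in-degree two. For ancestral graphs, its deterministic time cost is $2^{\Theta(n^2)}$ under ETH. An efficient algorithm can use ordered stability as an assumption, as Proposition 3 does, but it cannot always guarantee stability of its output.

The additional work can yield additional causal information. The causal graph is always among the natural outputs, and for DAGs these are described by an antimatroid, which can be arbitrary on all but three nodes.

Our constructions use unfaithful distributions with large state spaces. Some restriction of this kind is unavoidable: Sadeghi and Soo note that for regular Gaussian distributions their assumptions imply faithfulness. We do not know whether the lower bounds hold for binary variables, or whether the factor $n^2$ between the two query bounds can be removed.
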